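\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\UU}{\mathcal U}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The Dense Neighborhood Lemma with free centers]{Sharpness of the Dense Neighborhood Lemma with free centers via subgroup codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $V$ be a finite set in $L_p(\mu)$ such that the unit ball around each point of $V$ contains a $\beta$-fraction of $V$. The Dense Neighborhood Lemma of \emph{Ivanov, Jung} and \emph{Nasz\'odi} covers $V$, if its diameter is bounded, by $O_p(\tau^{-\max\{2,p\}}\beta^{-1}\log(1/\beta))$ balls of radius $1+\tau$ centered in $V$. We ask what can be saved when the centers are \emph{free}, that is, allowed anywhere in the space.

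In $L_1$, only a constant factor can be saved: we prove the lower bound $\Omega(\tau^{-2}\beta^{-1}\log(1/\beta))$ for every small $\tau$ and all sufficiently small $\beta$. The same bound holds for weak nets for Hamming balls with margin. This closes the logarithmic gap left by \emph{Alon, Hanneke, Moran} and \emph{Waknine}. For $1<p<\infty$ we obtain $\Omega_p(\tau^{-1}\beta^{-1}\log(1/\beta))$, so the logarithm is needed in every $L_p$, already at constant margin. For half-spaces in Hilbert space, in contrast, free net points are known to remove it.

The main tool is a linear code whose light words fall into many large, isolated subspaces, indexed by subgroups of $\FF_2^m$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Dense sets and their covers}
Call a finite subset $V$ of a normed space \emph{$\beta$-dense} if every closed unit ball centered in $V$ contains at least $\beta|V|$ points of $V$. Bourneuf, Charbit and Thomass\'e \cite{BCT} proved that a dense Euclidean set is covered by a number of slightly larger balls that does not depend on the dimension. Ivanov, Jung and Nasz\'odi \cite{IJN} extended this \emph{Dense Neighborhood Lemma} (DNL) to all $1\le p<\infty$: a $\beta$-dense subset of the ball $2B_{L_p(\mu)}$ is covered by
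\begin{equation}\label{eq:dnl}
O_p\Bigl(\frac1{\tau^{\max\{2,p\}}}\cdot\frac1\beta\log\frac e\beta\Bigr)
\end{equation}
balls of radius $1+\tau$ centered in the set, for $0<\tau\le1$. The first factor bounds the VC dimension of a partial concept class, and is shown in \cite{IJN} to be sharp in that role. This does not decide whether the covers can be smaller.

A cover of this kind is a \emph{net with margin}: it meets the enlargement of each heavy ball. Centers in $V$ correspond to strong nets, and \emph{free} centers, placed anywhere in the space, correspond to weak nets. Lower bounds for free centers are therefore the stronger statements.

\subsection*{Prior work on nets}
Without a margin, strong nets need the logarithmic factor for abstract set systems \cite{KPW}, for half-spaces \cite{PT,KMP}, and for lines in the plane \cite{HS}. Incidence structures of low randomized communication complexity, a property close to having a large margin, were built from algebraic integers by Goh and Hatami; see the account in \cite[Section~6]{AT}.

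Weak nets with margin were studied by Alon, Hanneke, Moran and Waknine \cite{AHMW}. For half-spaces in Hilbert space they \emph{removed} the logarithm: the optimal size is $\Theta(\tau^{-2}\beta^{-1})$ \cite[Theorem~2.1]{AHMW}. For Hamming balls of small radius, enlarged by the factor $1+\tau$, they placed the optimal size between
\begin{equation}\label{eq:gap}
\Omega\Bigl(\frac1{\tau^2\beta}\Bigr)\qquad\text{and}\qquad O\Bigl(\frac1{\tau^2\beta}\log\frac e\beta\Bigr)
\end{equation}
\cite[Theorem~2.3]{AHMW}. They note that their lower bound does not transfer to weak nets in $\ell_p$, and they ask for the optimal sizes in the settings of \cite{IJN}.

\subsection*{Our results}
For balls, free centers do not remove the logarithm.

\begin{thm}[Lower bound for free centers]\label{thm:free}
Let $1\le p<\infty$. There are $c_p,\tau_p>0$ with the following property. If $0<\tau\le\tau_p$ and $\beta$ is sufficiently small in terms of $p$ and $\tau$, then every infinite-dimensional $L_p(\mu)$ contains a $\beta$-dense set $V\subseteq2B_{L_p(\mu)}$ such that every cover of $V$ by balls of radius $1+\tau$, with arbitrary centers, has size at least
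\[
\frac{c_1}{\tau^2\beta}\log\frac1\beta\quad\text{if }p=1,
\qquad\qquad
\frac{c_p}{\tau\beta}\log\frac1\beta\quad\text{if }p>1.
\]
\end{thm}

For $p=1$ this matches \eqref{eq:dnl} in both parameters. For $p>1$ it matches \eqref{eq:dnl} in $\beta$, but we do not determine the power of $\tau$. The construction also shows that the upper bound in \eqref{eq:gap} is the correct one. Distances in the cube are normalized by its dimension.

\begin{thm}[Weak nets for Hamming balls]\label{thm:hamming}
There are absolute constants $c,\tau_0>0$ with the following property. Let $0<\alpha\le1/4$ and $0<\tau\le\tau_0$, and let $\beta$ be sufficiently small in terms of $\tau$. Then some cube $\{0,1\}^N$ carries a probability measure for which at least
\[
\frac c{\tau^2\beta}\log\frac1\beta
\]
points of the cube are needed to meet all balls $B(x,(1+\tau)\alpha)$ such that $B(x,\alpha)$ has measure at least $\beta$.
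\end{thm}

In particular, the rounding theorem for fractional covers \cite[Theorem~2.2]{AHMW} is sharp. As a by-product, we find that \eqref{eq:dnl}, in its original form, is sharp for every $p$.

\begin{thm}[Lower bound for centers in the set]\label{thm:strong}
Let $1\le p<\infty$, and let $\tau$ and $\beta$ be sufficiently small in terms of $p$. Every infinite-dimensional $L_p(\mu)$ contains a $\beta$-dense set $V\subseteq2B_{L_p(\mu)}$ such that every cover of $V$ by balls of radius $1+\tau$ centered in $V$ has size $\Omega_p(\tau^{-\max\{2,p\}}\beta^{-1}\log(1/\beta))$.
\end{thm}

We make no attempt to optimize the constants.

\subsection*{Ideas and techniques}
With free centers, one has to control \emph{all} large subsets of small circumradius. We build a linear code in which the relevant subsets are the cosets of a known list of subspaces. We call these cosets lines. They are isolated because an almost additively closed set is close to a subgroup.

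Parallel lines tile the code, so the code itself is easy to cover. We therefore choose a sparse random family of lines and keep only the words that lie on unusually many of them, in the spirit of \cite{BSo,BSa}. This falls short of the full logarithm by a factor $\log\log(1/\beta)$. A product with a second, much smaller configuration recovers that factor. The outcome is a covering theorem for spherical caps, from which all three results follow.

\subsection*{Structure of the paper}
Section~\ref{sec:prelim} collects standard tools. The code is constructed in Section~\ref{sec:code}, and the sparse families in Section~\ref{sec:sparse}. Section~\ref{sec:master} proves the theorem on caps, and Section~\ref{sec:lower} deduces Theorems~\ref{thm:free}--\ref{thm:strong}. An elementary additive lemma is left to the appendix.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Caps and the sign map}
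Logarithms are natural, and $[n]=\{1,\dots,n\}$. A \emph{cap of level $b>0$} in a Euclidean space is a set $\{v:\ip zv\ge b\}$ with $\norm z=1$. If every convex combination of a finite set has norm at least $b$, then the set lies in a cap of level $b$: normalize the shortest combination to get $z$.

Let $g$ be a standard Gaussian vector. For a unit vector $v$, put $F(v)=\operatorname{sign}\ip gv$. We use the classical identity
\begin{equation}\label{eq:sign}
\EE F(u)F(v)=\tfrac2\pi\arcsin\ip uv .
\end{equation}
If $\ip uv\ge0$, the right-hand side lies between $\frac2\pi\ip uv$ and $\ip uv$.

\subsection{Random subsets}
For a finite set $X$, let $X_\zeta$ contain each element independently with probability $\zeta$. Besides the Chernoff and Hoeffding bounds, we use Harris's inequality, which says that two decreasing events are positively correlated, and the next two results.

\begin{prp}[Janson's inequality; {\cite[Theorem~2.14]{JLR}}]\label{prp:janson}
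Let $Q_i\subseteq X$ be finitely many non-empty sets, and let $Z$ count the indices $i$ with $Q_i\subseteq X_\zeta$. Let $\bar\Delta$ be the sum of $\PP(Q_i\cup Q_j\subseteq X_\zeta)$ over all ordered pairs with $Q_i\cap Q_j\ne\varnothing$, including $i=j$. Then
\[
\PP(Z\le\EE Z/2)\le\exp\bigl(-(\EE Z)^2/(8\bar\Delta)\bigr).
\]
\end{prp}

\begin{prp}[Containers; Campos and Samotij {\cite[Theorem~B]{CS}}]\label{prp:cont}
Let $\mathcal I$ be a non-empty family of subsets of $X$, closed under taking subsets, and let $0<\zeta\le\delta<1$. There is a family of \emph{containers} $C\subseteq X$, indexed by some of the subsets of $X$ of size at most $\zeta|X|/\delta$, such that every member of $\mathcal I$ lies in a container, and every container satisfies
\[
\PP(C_\zeta\in\mathcal I)\ge(1-\zeta)^{\delta|X|}.
\]
\end{prp}

\section{The subgroup code}\label{sec:code}

In Sections~\ref{sec:code}--\ref{sec:master}, $m$ is a large integer and
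\[
G=\FF_2^m,\quad n=|G|^2,\quad h=2^{m-12},\quad\gamma=2^{-9},\quad\kappa=(1-\gamma)h .
\]
Further, $q\ge e^{n^2}$ is a prime. How large $m$ must be never depends on $q$. The letter $U$ denotes a subgroup of $G$ of order $h$. The number $K$ of such subgroups lies between $2^{12(m-12)}$ and $2^{12m}$, so $n^5\le K\le n^6$.

Our code is a subspace $\CC\subseteq\FF_q^{G\times G}$. For $E\subseteq G\times G$, let $W(E)$ be the space of words of $\CC$ supported in $E$, and put $W_U=W(U\times U)$.

\begin{lem}[Light words come from subgroups]\label{lem:code}
There is a code $\CC$ of dimension $n-\kappa|G|$ with the following properties.
\begin{enumerate}
\item[(a)] $|W(E)|\le q^{-(n-|E|)/2}|\CC|$ for every $E$.
\item[(b)] $\dim W_U=\gamma h^2$, and no coordinate in $U\times U$ vanishes identically on $W_U$.
\item[(c)] $W_U\cap W_{U'}=\{0\}$ if $U\ne U'$.
\item[(d)] If $|E|\le(1+\gamma)h^2$, then $W(E)\subseteq W_U$ for some $U$.
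\end{enumerate}
\end{lem}

The code is defined by local checks, like those of Tanner \cite{Ta}. Its coefficients are generic, as in Edmonds's representation of transversal matroids \cite{Ed}.

\begin{proof}
Consider a matrix with rows $G\times[\kappa]$ and columns $G\times G$. The entry in row $(u,i)$ and column $(x,y)$ is a separate indeterminate if $u\in\{x,y,x+y\}$, and is zero otherwise. The product of all non-zero minors has degree at most $n4^n<q$. So we can substitute elements of $\FF_q$ that keep all these minors non-zero. Let $\CC$ be the kernel of the resulting matrix.

For a set $Z$ of columns, put $A(Z)=\bigcup_{(x,y)\in Z}\{x,y,x+y\}$. By Hall's theorem,
\begin{equation}\label{eq:hall}
Z\text{ is independent}\iff|Z'|\le\kappa|A(Z')|\text{ for all }Z'\subseteq Z .
\end{equation}

If $J\subseteq G$ has size $\kappa$, the columns $G\times J$ can be matched to the rows, so they form an invertible matrix. Hence $\dim\CC=n-\kappa|G|$, and the coordinates outside $G\times J$ can be prescribed freely. Take two disjoint sets $J$. For one of them, at least half of the coordinates outside $E$ are free. This gives (a).

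Similarly, the columns $U\times U$ meet only the rows $U\times[\kappa]$. For every $J\subseteq U$ of size $\kappa$, these rows and the columns $U\times J$ form an invertible matrix. This gives (b).

Now let $Z$ be a \emph{circuit}, that is, a minimal dependent set of columns, and put $A=A(Z)$. By \eqref{eq:hall} and minimality, $\kappa|A|<|Z|\le|A|^2$. Thus $|A|>\kappa$ and $|Z|>\kappa^2$. Since $|U\cap U'|^2\le h^2/4<\kappa^2$, we get (c).

For (d), suppose that $Z\subseteq E$. Then
\[
(1-\gamma)h<|A|<\frac{1+\gamma}{1-\gamma}\,h,\qquad\frac{|Z|}{|A|^2}>\frac\kappa{|A|}>0.99 .
\]
Lemma~\ref{lem:fournier} gives a subgroup that contains at least $0.9|A|$ elements of $A$ and has order at most $1.25|A|$. Its order is a power of two strictly between $h/2$ and $2h$, so it equals $h$. Call this subgroup $U$.

Suppose that $A'=A\setminus U$ is non-empty. Then $Z'=Z\cap(U\times U)$ is a proper subset of $Z$. So $|Z'|\le\kappa|A\cap U|$, and $|Z\setminus Z'|>\kappa|A'|$. For a column $(x,y)\in Z\setminus Z'$, at least two entries of the triple $(x,y,x+y)$ lie in $A'$, and they determine the column. Hence $\kappa|A'|<3|A'|^2$, which contradicts $|A'|\le0.1|A|$. Therefore $Z\subseteq U\times U$.

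Two circuits in $E$ share more than $2\kappa^2-(1+\gamma)h^2>h^2/4$ columns, so they give the same $U$. The words supported on circuits in $E$ span $W(E)$, and (d) follows.
\end{proof}

\begin{dfn}[Lines and spread measures]
A \emph{line} is a coset in $\CC$ of some $W_U$. Put $D=|W_U|$ and $M=|\CC|/D$, and let $\LL$ be the set of all $KM$ lines. Put $D_E=\max\{|W(E)|,\sqrt D\}$. A probability measure on $\CC$ is \emph{spread} if, for every $E$, every coset of $W(E)$ has measure at most $4^nD_E/|\CC|$.
\end{dfn}

By (c), two distinct words lie on at most one common line. Also $\log D\ge2^{-33}n^3$, and $M=q^d$, where $d\in[n/2,n]$ depends only on $m$. Together with (a), this gives
\begin{equation}\label{eq:DE}
D_E/|\CC|\le q^{-(n-|E|)/2}\qquad\text{for every }E .
\end{equation}

\section{Sparse families that are hard to replace}\label{sec:sparse}

\subsection{Lines in the code}
Put $k=\lfloor2^{-40}n^3/\log n\rfloor$.

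\begin{lem}[A sparse family of lines]\label{lem:lines}
There is $P\subseteq\LL$ with $\frac12n^{-20}|\LL|\le|P|\le2n^{-20}|\LL|$ and the following property. If $B\subseteq\LL$ satisfies
\[
|B|\le n^2|P|\qquad\text{and}\qquad|P\setminus B|\ge|P|/n,
\]
then some spread measure is supported on words that lie on at least $k$ lines of $P$ and on no line of $B$.
\end{lem}

There are too many sets $B$ for a union bound. We handle them together through Harris's inequality, a device found in \cite{SSW}.

\begin{proof}
Call $Q\subseteq\LL$ \emph{good} if, for every $B\subseteq\LL\setminus Q$ with $|B|\le n^{-9}M$, some spread measure is supported on words that lie on at least $k$ lines of $Q$ and on no line of $B$. Otherwise call $Q$ \emph{bad}. The empty set is bad, and subsets of bad sets are bad. Put $\zeta=n^{-60}$, so that $\zeta^{-k}\le\sqrt D$. We claim that
\begin{equation}\label{eq:bad}
\PP(C_\zeta\text{ is bad})\le2\exp(-n^{-8}\zeta|\LL|)\quad\text{if }C\subseteq\LL,\ |C|\ge|\LL|/(4n).
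\end{equation}

An average word lies on at least $K/(4n)$ lines of $C$. So the set $\Omega$ of words on at least $K'=\lceil K/(8n)\rceil\ge k$ lines of $C$ has size at least $|\CC|/(8n)$. For each $\omega\in\Omega$, fix a set $C(\omega)$ of exactly $K'$ such lines. Write $R=C_\zeta$, and define
\[
w(\omega)=\binom{|C(\omega)\cap R|}k\Big/\Bigl[\binom{K'}k\zeta^k\Bigr]
\]
on $\Omega$, and $w=0$ elsewhere. We regard $w$ as a measure. For distinct $\omega,\omega'\in\Omega$, the sets $C(\omega)$ and $C(\omega')$ share at most one line. Hence
\begin{equation}\label{eq:mom}
\EE w(\omega)=1,\qquad\EE w(\omega)^2\le\zeta^{-k}\le\sqrt D,\qquad\EE w(\omega)w(\omega')\le\zeta^{-1}.
\end{equation}

Apply Proposition~\ref{prp:janson} to the $k$-subsets of the sets $C(\omega)$. For a given $\omega$, at most $K'D$ other sets $C(\omega')$ meet $C(\omega)$. The common line belongs to a $k/K'$ fraction of the $k$-subsets on either side. Therefore
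\[
\frac{\bar\Delta}{(\EE Z)^2}\le\frac1{|\Omega|}\Bigl(\sqrt D+\frac{Dk^2}{\zeta K'}\Bigr)\le\frac{128n^2k^2}{\zeta|\LL|}\le\frac{n^8}{8\zeta|\LL|},
\]
and so
\begin{equation}\label{eq:lowtail}
\PP\bigl(w(\CC)\le|\CC|/(16n)\bigr)\le\exp(-n^{-8}\zeta|\LL|).
\end{equation}

For a line $y$, let $w^*(y)$ be the value of $w(y)$ computed with $R\setminus\{y\}$ in place of $R$. Its $D$ summands are independent, so $\EE w^*(y)^2\le2D^2$. For a coset $J$ of $W(E)$, \eqref{eq:mom} gives $\EE w(J)^2\le2|J|D_E/\zeta$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:uptail}
\sum_{y\in\LL}w^*(y)^2\le8KMD^2\quad\text{and}\quad\sum_E\sum_{J\in\CC/W(E)}\frac{w(J)^2}{D_E}\le\frac{2^{n+3}|\CC|}\zeta .
\end{equation}

Suppose that \eqref{eq:uptail} holds and that $w(\CC)>|\CC|/(16n)$. We check that $R$ is good. Let $B$ be disjoint from $R$, with $|B|\le n^{-9}M$. By the Cauchy--Schwarz inequality, the lines of $B$ carry mass at most $3n^{-3/2}|\CC|$. The cosets with $w(J)>3^nD_E$ carry total mass at most $8(2/3)^n|\CC|/\zeta$. Delete all these lines and cosets. Mass at least $|\CC|/(32n)$ remains, and normalizing it gives the required spread measure.

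Both \eqref{eq:uptail} and the event that $R$ is bad are decreasing. By Harris's inequality, their intersection has probability at least $\frac12\PP(R\text{ is bad})$. It is contained in the event in \eqref{eq:lowtail}, which proves \eqref{eq:bad}.

Now apply Proposition~\ref{prp:cont} to the bad sets, with $\delta=n^{-9}$. There are at most $\exp(n^{-50}|\LL|)$ containers. Since $(1-\zeta)^{\delta|\LL|}\ge\exp(-2n^{-9}\zeta|\LL|)$, each has fewer than $|\LL|/(4n)$ elements by \eqref{eq:bad}.

Let $P$ contain each line independently with probability $n^{-20}$. A given container meets $P$ in at least $\frac12n^{-21}|\LL|$ lines with probability at most $\exp(-n^{-21}|\LL|/12)$. So we can choose $P$ of the stated size such that each of its bad subsets has fewer than $|P|/n$ elements. For $B$ as in the lemma, $P\setminus B$ is then good, and $|B|\le n^2|P|\le n^{-9}M$.
\end{proof}

\subsection{Rods in a grid}
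Put
\[
\ell=\lfloor\log n\rfloor,\quad\lambda=\ell/40,\quad a=\lceil e^{5\ell^2}\rceil,\quad\Gamma=[a]^\ell,\quad\sigma=e^{-\ell}a^{\ell-1}.
\]
A \emph{rod} of direction $j$ is a subset of $\Gamma$ obtained by fixing all coordinates except the $j$-th.

\begin{lem}[A sparse family of rods]\label{lem:rods}
There are a family $P'$ of at most $2\ell\sigma$ rods and a measure $\pi$ on $\Gamma$ of total mass at most $1$ such that:
\begin{enumerate}
\item[(a)] every point in the support of $\pi$ lies on at least $\ell/4$ rods of $P'$;
\item[(b)] every rod has measure at most $1/\sigma$;
\item[(c)] the complement of the union of any family of at most $\lambda\sigma$ rods has measure at least $4/n$.
\end{enumerate}
\end{lem}

The proof replaces sparse functions by bounded ones, one at a time. It is a simple case of transference; compare \cite{CG}.

\begin{proof}
Put each rod in $P'$ independently with probability $e^{-\ell}$. Let $f_j$ equal $e^\ell$ on the chosen rods of direction $j$, and zero elsewhere. Write $\int$ for the average over $\Gamma$, and put $\vartheta=2^{-4\lambda}/(4\lambda)$.

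Let $\mathcal F_j$ be the set of functions $\frac12\prod_{i\ne j}\frac{1+g_i}2$, where $g_i\colon\Gamma\to\{0,e^\ell\}$ depends on neither the $i$-th nor the $j$-th coordinate. These functions are bounded by $e^{\ell^2}$, and there are at most $2^{\ell a^{\ell-2}}$ of them. With probability tending to one, for all $j$:
\begin{enumerate}
\item[(i)] $|\int f_j-1|\le1/\ell$;
\item[(ii)] the average of $\prod_{i\ne j}\frac{1+f_i}2$ over each rod of direction $j$ is at most $2$;
\item[(iii)] $\int(f_j-1)(\vartheta-H)_+\le e^{-\ell}$ for all $H\in\operatorname{conv}\mathcal F_j$.
\end{enumerate}
Indeed, (i) and (ii) follow from Hoeffding's inequality. In (ii) we average $a$ independent variables of mean $1$, each bounded by $e^{\ell^2}$.

For (iii), put $b=\lceil e^{4\ell^2}\rceil$. By Maurey's sampling argument \cite{Pi}, $H$ is within $L_2$-distance $e^{-\ell^2}$ of an average of $b$ members of $\mathcal F_j$. Passing to that average changes the integral by at most $e^{-\ell}/2$. For a fixed average, the integral exceeds $e^{-\ell}/2$ with probability at most $\exp(-e^{-4\ell}a^{\ell-1}/2)$. There are at most $2^{b\ell a^{\ell-2}}$ averages, so a union bound applies.

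Let $\pi_0$ have density $\prod_j\frac{1+f_j}2$ with respect to the uniform probability measure. Its expected total mass is $1$. The expected mass of the points on fewer than $\ell/4$ chosen rods is
\[
\PP\bigl(\operatorname{Bin}(\ell,\tfrac{1+e^{-\ell}}2)<\ell/4\bigr)\le e^{-\ell/8}.
\]
Fix $P'$ such that (i)--(iii) hold and these two masses are at most $4$ and $4e^{-\ell/8}$. Let $\pi$ be the restriction of $\pi_0/4$ to the points on at least $\ell/4$ chosen rods. Then (a) holds, (i) bounds $|P'|$, and (ii) gives (b).

To prove (c), consider functions $g_j\colon\Gamma\to[0,e^\ell]$, where $g_j$ does not depend on the $j$-th coordinate, and put
\[
\Psi(g)=\int\Bigl[\prod_j\frac{1+g_j}2+\vartheta\sum_j(1-g_j)\Bigr].
\]
If all $g_j\le1$, then $\frac{1+g_j}2\ge2^{g_j-1}$, and hence
\[
\Psi(g)\ge\min_{u\ge0}(2^{-u}+\vartheta u)\ge2^{-4\lambda}.
\]
As a function of $g_j$ alone, $\Psi$ is a constant minus $\int g_j(\vartheta-H)$. Here $H$ is the average of $\frac12\prod_{i\ne j}\frac{1+g_i}2$ over the $j$-th coordinate, so $H\in\operatorname{conv}\mathcal F_j$. If $g_j\le f_j$, then by (iii), replacing $g_j$ with the indicator of $\{H<\vartheta\}$ increases $\Psi$ by at most $e^{-\ell}$. Doing this for $j=1,\dots,\ell$ in turn, we get
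\[
\Psi(g)\ge2^{-4\lambda}-\ell e^{-\ell}\qquad\text{whenever }0\le g_j\le f_j\text{ for all }j .
\]

Given a family $S$ of at most $\lambda\sigma$ rods, let $g_j$ vanish on the rods of $S$ of direction $j$, and equal $f_j$ elsewhere. By (i), $\sum_j\int(1-g_j)\le1+\lambda\le2\lambda$. Hence
\[
\int\prod_j\frac{1+g_j}2\ge2^{-4\lambda-1}-\ell e^{-\ell}.
\]
By (ii), each rod of $S$ contributes at most $a^{1-\ell}$ to this integral. Outside these rods, the integrand is the density of $\pi_0$. So the complement of the rods has $\pi$-measure at least
\[
\tfrac14\bigl(2^{-\ell/10-1}-(\ell+\lambda)e^{-\ell}-4e^{-\ell/8}\bigr)\ge4/n.\qedhere
\]
\end{proof}

\subsection{The product}
A \emph{box} is the product of a line and a rod. Let $Y_0\subseteq\CC\times\Gamma$ consist of the pairs $(\omega,\xi)$ such that $\omega$ lies on at least $k$ lines of $P$ and $\xi$ lies on at least $\ell/4$ rods of $P'$. Each point of $Y_0$ lies in at least a fraction
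\begin{equation}\label{eq:frac}
k/(8\sigma|P|)
\end{equation}
of the boxes formed from $P$ and $P'$. Put $s=\lambda\sigma|P|/2$. This exceeds the reciprocal of \eqref{eq:frac} by the factor $\lambda k/16$, which has order $n^3$.

\begin{lem}[Few boxes do not cover]\label{lem:product}
For every family $S$ of at most $s$ boxes, there are $\xi\in\Gamma$ and a spread measure $\nu$ such that $\operatorname{supp}\nu\times\{\xi\}$ lies in $Y_0$ and meets no box of $S$.
\end{lem}

\begin{proof}
For a line $y$, let $S_y$ be the family of rods $y'$ with $y\times y'\in S$. Put $B(\xi)=\{y\in\LL:\xi\in\bigcup S_y\}$. At least half of the lines $y\in P$ have $|S_y|\le\lambda\sigma$. By Lemma~\ref{lem:rods},
\[
\int|P\setminus B(\xi)|\,d\pi\ge\frac{2|P|}n,\qquad\int|B(\xi)|\,d\pi\le\frac s\sigma\le n|P| .
\]
So some $\xi\in\operatorname{supp}\pi$ satisfies $|P\setminus B(\xi)|-n^{-2}|B(\xi)|\ge|P|/n$. Then $B(\xi)$ meets both hypotheses of Lemma~\ref{lem:lines}, which supplies $\nu$.
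\end{proof}

\section{The master theorem for caps}\label{sec:master}

\begin{thm}[Fractional versus integral covers by caps]\label{thm:master}
For every $\Lambda\ge1$ there are $\theta,c\in(0,1)$ with the following property. Let $t\ge1$ be an integer, put $b=\theta/\sqrt t$, and let $\beta$ be sufficiently small in terms of $\Lambda$ and $t$. Then some Euclidean space contains finite sets $Y$ and $\UU$ of unit vectors, with all inner products non-negative, such that:
\begin{enumerate}
\item[(a)] for each $v\in Y$, at least $\beta|\UU|$ vectors $u\in\UU$ satisfy $\ip uv\ge b$;
\item[(b)] every cover of $Y$ by caps of level $b/\Lambda$ has size at least $c\,t\beta^{-1}\log(1/\beta)$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Parameters.} Put
\[
\chi_0=1-2^{-24},\qquad\chi_1=1-(1+\gamma)2^{-24},\qquad\varrho=1/(8\Lambda^2),
\]
and recall that $h^2/n=2^{-24}$. For a positive integer $r$, put
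\[
\theta=\sqrt{\varrho\chi_0^r},\qquad\theta_1=\theta/(2\Lambda),\qquad L=2/\theta_1^2 .
\]
As $\chi_1<\chi_0$, we can fix $r=r(\Lambda)$ so that
\begin{equation}\label{eq:r}
\chi_1^{r-1}\le\theta_1^2/4 .
\end{equation}
Note also that $\varrho^2\chi_0^r=\theta_1^2/2$.

Choose $m$ with $2n^3\le\log(1/\beta)<128n^3$. The quantity
\[
\beta_*=\frac{k\,n^{20}}{32\sigma KM}
\]
equals $q^{-d}$ times a factor $e^{O(\log^3n)}$ that does not depend on $q$. So the equation $\beta_*=\beta$ has a real solution $q_0\ge e^{3n^2/2}$. By the prime number theorem with its classical error term, there is a prime $q\in[(1-1/\log q_0)q_0,q_0]$. For this prime, $q\ge e^{n^2}$ and $\beta\le\beta_*\le2\beta$. The fraction \eqref{eq:frac} is then at least $2\beta$, and
\begin{equation}\label{eq:s}
s\ge\frac{\lambda k}{256\beta}\ge\frac{c_0}\beta\log\frac1\beta,\qquad s\le e^nM,
\end{equation}
with an absolute constant $c_0>0$.

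\medskip\noindent\emph{The vectors.} A \emph{partial word} $x$ is obtained from a word of $\CC$ by erasing a set $E(x)$ of coordinates. The words extending $x$ form a coset of $W(E(x))$. With orthonormal vectors $e_{j,c}$ and $e_0,\dots,e_a$, put
\[
\phi(x)=\frac1{\sqrt n}\sum_{j\notin E(x)}e_{j,x_j},\qquad
\psi(\xi)=\bigotimes_{j\in[\ell]}\bigl(\sqrt\varrho\,e_0+\sqrt{1-\varrho}\,e_{\xi_j}\bigr),
\]
and $\Phi(x,\xi)=\phi(x)^{\otimes r}\otimes\psi(\xi)$. Thus $\ip{\phi(x)}{\phi(x')}$ is the fraction of coordinates where $x$ and $x'$ are both defined and agree. Also $\ip{\psi(\xi)}{\psi(\xi')}=\varrho^j$ if $\xi$ and $\xi'$ differ in exactly $j$ coordinates.

To a box $y\times y'$ we assign the unit vector $\chi_0^{-r/2}\phi(x)^{\otimes r}\otimes\psi'$. Here $y$ is a coset of $W_U$, and $x$ is a word of $y$ with $U\times U$ erased. The vector $\psi'$ is $\psi(\xi)$ for $\xi\in y'$, with the factor in the direction of $y'$ replaced by $e_0$. The vector of a box has inner product $\theta$ with $\Phi(\omega,\xi)$ for every $(\omega,\xi)$ in the box.

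Take the orthogonal sum of $2t$ copies of this space, called \emph{blocks}. Let $\UU$ consist of the vectors of the boxes formed from $P$ and $P'$, placed in any one block. Let $Y$ consist of all vectors
\begin{equation}\label{eq:Y}
v=t^{-1/2}\bigoplus_{i\in I}\Phi(\omega_i,\xi_i),\qquad I\subseteq[2t],\quad|I|=t,\quad(\omega_i,\xi_i)\in Y_0 .
\end{equation}
Property (a) follows from \eqref{eq:frac}.

\medskip\noindent\emph{A cap sees few symbols.} Fix a cap of level $b/\Lambda$, given by a unit vector $z=(z_i)_{i\in[2t]}$. Let $\Pi_{j,c}$ project onto the span of the basis tensors that have $e_{j,c}$ among their first $r$ factors. Call $(j,c)$ \emph{listed} in block $i$ if $\norm{\Pi_{j,c}z_i}^2\ge n^{-2}$. These squared norms sum to at most $r$, so at most $rn^2$ pairs are listed in each block.

For $v$ as in \eqref{eq:Y}, obtain $x_i$ from $\omega_i$ by erasing the entries that are not listed in block $i$. Each $x_i$ has at most $(rn^2+1)^n$ possible values. The vector $\Phi(\omega_i,\xi_i)-\Phi(x_i,\xi_i)$ has norm at most $1$, and it lies in the sum of the ranges of at most $n$ unlisted projections. Its inner product with $z_i$ is therefore at most $n^{-1/2}$. If $v$ lies in the cap and $n$ is large, it follows that
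\begin{equation}\label{eq:cap}
\sum_{i\in I}\ip{z_i}{\Phi(x_i,\xi_i)}\ge\theta/\Lambda-tn^{-1/2}\ge\theta_1 .
\end{equation}

Call a partial word $x$ \emph{principal} if its extensions form a line, and denote that line by $y(x)$. Call the tuple $(x_i)_{i\in I}$ \emph{principal} if one entry is principal and all the others are completely erased. We claim that a non-principal tuple satisfying \eqref{eq:cap} has
\begin{equation}\label{eq:small}
\prod_{i\in I}\frac{D_{E(x_i)}}{|\CC|}\le\frac{q^{-1/2}}M .
\end{equation}

Put $\alpha_i=1-|E(x_i)|/n$. By \eqref{eq:cap} and the Cauchy--Schwarz inequality, $\sum_i\alpha_i^r\ge\theta_1^2$. If all $\alpha_i<\chi_1$, then \eqref{eq:r} gives $\sum_i\alpha_i\ge4$, and \eqref{eq:DE} bounds the product by $q^{-2n}$.

Otherwise some $\alpha_i\ge\chi_1$, and Lemma~\ref{lem:code}(d) gives $W(E(x_i))\subseteq W_U$. The $i$-th factor is then at most $1/M$. If the inclusion is proper, this factor is at most $q^{-1/2}/M$. If it is an equality, then another entry is not completely erased, and by \eqref{eq:DE} its factor is at most $q^{-1/2}$. All remaining factors are at most $1$. This proves \eqref{eq:small}.

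\medskip\noindent\emph{Principal tuples lie in few boxes.} Consider all triples $(i,x,\xi)$ with $x$ principal and $\ip{z_i}{\Phi(x,\xi)}\ge\theta_1$. To each we attach the vector $\Phi(x,\xi)$, placed in block $i$. Call two triples \emph{far} if $(i,y(x))\ne(i',y(x'))$, or if $\xi$ and $\xi'$ differ in at least two coordinates.

A principal word satisfies $\norm{\phi(x)}^2\le\chi_0$, by Lemma~\ref{lem:code}(b). Suppose that two principal words have $\ip{\phi(x)}{\phi(x')}\ge\chi_1$. Apply Lemma~\ref{lem:code}(d) to the complement of the set where they agree. It shows that $y(x)\cup y(x')$ lies in a single line, so $y(x)=y(x')$. Hence the vectors of two far triples have inner product at most
\[
\max\{\chi_1^r,\varrho^2\chi_0^r\}\le\theta_1^2/2 .
\]
Summing the vectors of $j$ pairwise far triples and pairing with $z$ gives $j^2\theta_1^2\le j+j^2\theta_1^2/2$. Thus $j\le L$.

Take a maximal family of pairwise far triples. Every triple shares its block and its line with some member $(i,x,\xi)$ of the family, and its grid point lies on a rod through $\xi$. At most $L$ rods are needed for each member, because points other than $\xi$ on different rods through $\xi$ give far triples.

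We have obtained at most $L^2$ boxes, each assigned to a block, with the following property. If $v$ lies in the cap and its tuple is principal, then some $(\omega_i,\xi_i)$ lies in a box assigned to block $i$.

\medskip\noindent\emph{An uncovered vector.} Take at most $ts/L^2$ caps. They produce at most $ts$ boxes, so there is a set $I$ of $t$ blocks that receive at most $s$ boxes each. In each of these blocks, Lemma~\ref{lem:product} supplies $\xi_i$ and $\nu_i$. Draw the words $\omega_i\sim\nu_i$ independently and form $v\in Y$ by \eqref{eq:Y}.

The vector $v$ can lie in one of the caps only with a non-principal tuple. By spreadness and \eqref{eq:small}, a given cap contains $v$ with probability at most
\[
\bigl(4(rn^2+1)\bigr)^{nt}q^{-1/2}/M .
\]
There are at most $te^nM$ caps, and $q\ge e^{n^2}$. So for large $n$, some outcome $v$ lies in none of them. Now \eqref{eq:s} gives (b), with $c=\min\{c_0,1\}/L^2$.
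\end{proof}

\begin{rem}
Apply the theorem to the half-spaces $\{u:\ip uv\ge b\}$, $v\in Y$, with margin $b/2$. It shows that the logarithm returns in \cite[Theorem~2.1]{AHMW} if the net has to lie in a ball of any fixed radius about the origin.
\end{rem}

\section{Lower bounds in \texorpdfstring{$L_p$}{Lp} and in the Hamming cube}\label{sec:lower}

Finitely many functions $F(v)$ are defined on a finite probability space, so they lie in an isometric copy of some $\ell_p^N$. Every infinite-dimensional $L_p(\mu)$ contains $\ell_p^N$ as the range of a projection of norm one, and we may project the centers of a cover. It therefore suffices to work in $\ell_p^N$.

Let $\bar v=\sum\lambda_vv$ be a convex combination of points of $Y$, and put $\bar F=\sum\lambda_vF(v)$. Since the inner products are non-negative, \eqref{eq:sign} gives
\begin{equation}\label{eq:compare}
\norm{\bar F}_2\le\norm{\bar v}.
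\end{equation}
For $p>1$, strict convexity and Taylor's formula give constants $0<a_p\le1\le A_p$ such that
\begin{equation}\label{eq:scalar}
a_px^2\le(1-x)^p-1+px\le A_px^2\qquad\text{for }|x|\le1 .
\end{equation}

\subsection{Free centers}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Apply Theorem~\ref{thm:master} with $2\beta$ in place of $\beta$, and with the following parameters:
\[
\begin{array}{llll}
p=1:&\Lambda=32,&\varepsilon=1/4,&\Delta=b/32;\\[2pt]
p>1:&\Lambda=4p\sqrt{A_p/a_p},&\varepsilon=b/(4A_p),&\Delta=b^2/(64A_p).
\end{array}
\]
Let $t$ be the largest integer with $\Delta\ge p\tau$. For small $\tau$, it has order $\tau^{-2}$ if $p=1$, and order $\tau^{-1}$ if $p>1$.

If $\ip uv\ge b$, then $\EE F(u)F(v)\ge b/2$. Directly for $p=1$, and by \eqref{eq:scalar} for $p>1$, we obtain
\[
\norm{F(v)-\varepsilon F(u)}_p^p=\EE\bigl(1-\varepsilon F(u)F(v)\bigr)^p\le1-4\Delta .
\]
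Put $R=(1-3\Delta)^{1/p}>0.9$. Let $V'$ consist of the points $F(v)$, $v\in Y$, and of a cluster of $|Y|$ new points very close to $\varepsilon F(u)$ for each $u\in\UU$. The cluster points make up at least half of $V'$ and are within distance $R$ of one another. Each $F(v)$ is within distance $R$ of a $2\beta$-fraction of them. So $V=R^{-1}V'$ is $\beta$-dense, and its points have norm at most $2$.

We have $(1+\tau)^pR^p\le e^\Delta(1-3\Delta)\le1-\Delta$. By Theorem~\ref{thm:master}(b), it remains to show that, for every function $z$, the set
\[
Y'=\{v\in Y:\norm{F(v)-z}_p^p\le1-\Delta\}
\]
lies in a cap of level $b/\Lambda$. We may assume that $|z|\le1$, since truncation only enlarges $Y'$. Then $|F(v)-z|=1-F(v)z$.

Take any convex combination $\bar v$ of $Y'$. If $p=1$, averaging gives $\EE\bar Fz\ge\Delta$, so $\norm{\bar F}_2\ge\Delta=b/\Lambda$. If $p>1$, then \eqref{eq:scalar} gives
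\[
p\,\EE\bar Fz\ge\Delta+a_p\norm z_2^2\ge2\sqrt{a_p\Delta}\,\norm z_2,
\]
and $z\ne0$. So $\norm{\bar F}_2\ge2\sqrt{a_p\Delta}/p=b/\Lambda$. In both cases $\norm{\bar v}\ge b/\Lambda$ by \eqref{eq:compare}, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hamming}]
Apply Theorem~\ref{thm:master} with $\Lambda=5$ and the largest $t$ for which $b\ge5\tau$. Evaluate $F$ at $N_0$ independent Gaussian vectors. For large $N_0$, some outcome maps $Y\cup\UU$ into $\{-1,1\}^{N_0}$ with all correlations within $b^2/100$ of \eqref{eq:sign}.

If $\ip uv\ge b$, then $F(u)$ and $F(v)$ differ in at most $(\frac12-\frac b4)N_0$ places. Now fix a sign vector $z$, and consider all $v\in Y$ such that $F(v)$ differs from $z$ in at most $(\frac12-\frac b8)N_0$ places. Their convex combinations satisfy $\norm{\bar F}_2\ge b/4$, and hence
\[
\norm{\bar v}^2\ge b^2/16-b^2/100\ge b^2/25 .
\]
So these vectors lie in a cap of level $b/5$.

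Append constant coordinates to reach the length $N=\lceil(\frac12-\frac b4)N_0/\alpha\rceil\ge N_0$. Take the distribution of $F(u)$ for a uniform $u\in\UU$. Every ball $B(F(v),\alpha)$, $v\in Y$, has measure at least $\beta$. For large $N_0$, we have $(1+\tau)\alpha N\le(\frac12-\frac b8)N_0$. Thus a set meeting all the enlarged balls yields a cover of $Y$ by as many caps of level $b/5$, and Theorem~\ref{thm:master}(b) applies.
\end{proof}

\subsection{Centers in the set}
We take a direct sum of examples of constant margin, as is done for half-spaces in \cite{KMP}. The scaling is that of the simplex example in \cite{IJN}.

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
By Dvoretzky's theorem, the case $p<2$ follows from the case $p=2$ with margin $3\tau$. So let $p\ge2$. Take $Y$, $\UU$ and $\theta$ from Theorem~\ref{thm:master} with $\Lambda=4$, $t=1$ and density $4\beta$. Let $s_1=\Omega(\beta^{-1}\log(1/\beta))$ be the least number of caps of level $\theta/4$ that cover $Y$.

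Let $T$ be a large integer and $\varepsilon=T^{-1/p}$. We work in the $\ell_p$-sum of $2T$ blocks and of some extra coordinates. A \emph{site} is a function $F(u)$, $u\in\UU$, placed in one block. A \emph{target} equals $\varepsilon F(v_i)$, $v_i\in Y$, in the blocks of a $T$-element set $I$, and vanishes in the other blocks. Take $Ts_1$ copies of each target, and give each copy the value $2$ in an extra coordinate of its own.

For signs $f,f'$, we have $|f-\varepsilon f'|^p=A-Bff'$, where $B\ge\varepsilon$ and $B\le A\le1+A_p\varepsilon^2$. So the $p$-th power of the distance from a target to a site in block $i$ is
\[
A-B\,\EE F(u)F(v_i)+1-\varepsilon^p+2^p\quad\text{if }i\in I,\qquad2+2^p\quad\text{if }i\notin I .
\]
For two distinct copies of targets, it is at least $2^{p+1}\ge2+2^p$. Put
\[
R_0^p=A-B\theta/2+1-\varepsilon^p+2^p .
\]
For large $T$, we have $2^p\le R_0^p\le2+2^p-\varepsilon\theta/4$. All sites are within distance $R_0$ of one another, and each target is within distance $R_0$ of a $2\beta$-fraction of the sites.

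Replace the sites by tiny clusters of equal size that together form at least half of the resulting set $V'$. Put $R^p=R_0^p+\varepsilon\theta/16$. Then $V=R^{-1}V'$ is $\beta$-dense, and its points have norm at most $2$.

Consider fewer than $Ts_1$ balls of radius $(R_0^p+\varepsilon\theta/8)^{1/p}$ centered in $V'$. There is a set $I$ of $T$ blocks whose clusters contain fewer than $s_1$ centers per block. For $i\in I$, choose $v_i$ with $\ip u{v_i}<\theta/4$ for all the corresponding vectors $u$. A copy of the resulting target is covered only if it is itself a center, so some copy is uncovered.

The ratio of the radius of these balls to $R$ is $1+\Omega_p(\varepsilon)$. Hence we may take $T=\Omega_p(\tau^{-p})$.
\end{proof}

\appendix
\section{An auxiliary lemma}

The following fact is standard and goes back to Fournier \cite{Fo}. We include a proof to fix the constants.

\begin{lem}[Almost closed sets]\label{lem:fournier}
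Let $A\subseteq\FF_2^m$ be non-empty, and suppose that $x+y\in A$ for at least $0.99|A|^2$ pairs $(x,y)\in A\times A$. Then some subgroup of order at most $1.25|A|$ contains at least $0.9|A|$ elements of $A$.
\end{lem}

\begin{proof}
The function $f(x)=|A\setminus(A+x)|/|A|$ is subadditive, and its average over $A$ is at most $0.01$. So $A_0=\{x\in A:f(x)\le0.1\}$ has at least $0.9|A|$ elements. The set $H=\{x:f(x)\le0.2\}$ contains both $A_0$ and $A_0+A_0$.

If $x\in H+H$, then $f(x)\le0.4$, and so $|A_0\cap(A_0+x)|\ge0.4|A|>0$. Thus $x\in A_0+A_0\subseteq H$, and $H$ is a subgroup. Finally, $0.8|H|\le\sum_x(1-f(x))=|A|$.
\end{proof}

\end{document}
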